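# THE PRICE OF CONVEXITY IN QUANTILE REGRESSION WITH COLLINEAR PREDICTORS AND HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Collinear predictors and heavy-tailed errors often occur in the same high-dimensional data set. The usual remedy is a single convex program, with a robust loss for the errors and a penalty such as the elastic net for the collinearity. We prove that this remedy cannot work in general, whatever the penalty. For every fixed $k$ we construct designs with polynomially many columns in which no submodel of $k$ predictors has a leverage point. With one active predictor and errors of tail index $\alpha$, best subset quantile regression has mean squared prediction error $O(\log n/n)$. Every convex penalty, combined with any nondegenerate convex loss of polynomial growth, has error of order at least $n^{2/\alpha-1}$ for some such signal, even if both are chosen with knowledge of the design and the error law. Under Cauchy noise all these estimators are inconsistent. The exponent is exact, and penalized least squares attains it. Conversely, a convex penalty restores the fast rate, with no eigenvalue or moment condition, once submodels of logarithmic size are well spread.

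**Key words:** *high-dimensional, smoothing quantile, convex penalty, collinearity, heavy-tailed noise, lower bound*

**Mathematics Subject Classification:** *62J07, 62F35, 62C20, 90C25*

## 1 Introduction

When predictors outnumber observations, some of them are nearly linearly dependent. The errors may also be far from Gaussian. A useful sparse regression method has to cope with both difficulties at once.

Regularization is the standard response to the first. The LASSO [19] has fast prediction rates under restricted eigenvalue conditions, and the elastic net [21] was designed for strongly correlated predictors. Quantile regression [13] is the standard response to the second. Its penalized versions have fast rates without moment assumptions [2, 9, 18], provided that the design is well conditioned.

Chen, Kong and Xu [6] combined the two responses in the smoothing quantile regression with elastic net penalty (SQEN). They proved a grouping effect and a consistency theorem, but the latter still restricts the correlations between columns. Their aim raises a basic question: can a convex loss and a convex penalty handle heavy tails and arbitrary collinearity together, if the penalty may be chosen freely for the design at hand?

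The known lower bounds do not decide this. Zhang, Wainwright and Jordan [20] proved a slow rate for least squares with coordinate-separable penalties. Kelner et al. [12] ruled out large classes of preconditioned LASSO programs. Both results, which are the closest to ours, restrict the form of the penalty. Celentano and Montanari [5] and Tan, Yang and Rush [17] found gaps in limiting risk for convex penalties under special random designs. Compton and Schramm [7] gave a barrier for convex losses without a penalty. Failure of median regression at leverage points is classical [11], so the question is of interest when sparse submodels have none.

We answer it in the negative. Take one active predictor and Student errors with $\alpha$ degrees of freedom, and let the dimension and the signal size be polynomial in $n$. We obtain the following bounds on the worst-case mean squared prediction error.

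| Submodels assumed well spread | Best subset quantile regression | Best convex program |
|---|---|---|
| those of any fixed size $k\ge2$ | $O(\log n/n)$ | between $n^{2/\alpha-1}$ and $n^{2/\alpha-1}\log n$ |
| those of size $C\log n$ | $O(\log n/n)$ | $O(\log n/n)$ |

The main result is the lower bound in the first row, Theorem 3.3. It covers all convex penalties, including those that cannot be computed, and uses no complexity assumption. The upper bound in that row is attained by least squares, so in the worst case collinearity removes the whole polynomial advantage of a robust loss. Theorem 3.4 shows further that one outlier can ruin 98% of the fitted values.

Section 2 constructs the designs and shows that convexity forces a grouping effect on them. Section 3 derives the statistical consequences. Section 4 constructs the convex programs that attain the upper bounds, and Section 5 concludes.

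## 2 Convex Penalized Smoothing Quantile Regression

Consider the model

$$y=X\beta^*+\varepsilon, \tag{2.1}$$

where $X$ is a deterministic $n\times p$ matrix with rows $x_i^T$. We study the minimizers of

$$\sum_{i=1}^n\rho(y_i-x_i^T\beta)+P(\beta). \tag{2.2}$$

Here $P:\mathbb R^p\to(-\infty,\infty]$ is any closed proper convex function. For a fixed integer $q\ge1$, let $\mathcal L_q$ be the class of convex losses whose right derivative satisfies

$$\rho'(1)-\rho'(-1)\ge1,\qquad |\rho'(t)|\le n^q(1+|t|)^q. \tag{2.3}$$

Both $\rho$ and $P$ may depend on $X$ and on the law of $\varepsilon$, but not on $y$ or $\beta^*$.

The smoothing quantile loss $\rho_\tau(\cdot,\delta)$ of [6] has derivative $\min\{\tau,\max\{\tau-1,t/\delta\}\}$, and $\delta=0$ gives the check loss. Multiplied by $\max\{1,\delta\}$, it belongs to $\mathcal L_1$. Hence (2.2) covers SQEN with every choice of $\tau,\delta,\lambda_1,\lambda_2$. It also covers the Huber, expectile and least squares losses.

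We call $X$ **$(k,\kappa)$-flat** if

$$\|X\beta\|_\infty\le\kappa\|X\beta\|_2/\sqrt n\quad\text{whenever }\|\beta\|_0\le k.$$

Equivalently, all leverages in every submodel with $k$ predictors are at most $\kappa^2/n$. We call $X$ **$(k,\kappa)$-spread** if

$$\|X\beta\|_2\le\kappa\|X\beta\|_1/\sqrt n\quad\text{whenever }\|\beta\|_0\le k.$$

Throughout, $\kappa\ge1$. Flat implies spread, since $\|v\|_2^2\le\|v\|_1\|v\|_\infty$. Neither property bounds correlations away from one. Related conditions appear in [8, 14].

Our designs are built on tight clusters of points in general position, with a margin that depends only on the local diameter.

**Proposition 2.1.** *For each $k\ge2$ there is an integer $d\ge2$ with the following property. For every integer $K\ge5^k$ there are distinct points $u_{z,\sigma}\in\mathbb R^k$, indexed by $z\in\mathbb Z^k$ and $0\le\sigma<K$, such that:*

(1) *$\|u_{z,\sigma}-z\|_1\le1/K$;*

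(2) *if at most $k$ of the points have diameter at most $L$, where $L\ge K$ is an integer, then for each of them some affine function with gradient of length at most $L^d$ equals 1 there and 0 at the others.*

*Proof.* Put $d_0=k(k+2)+4$. Place the points one at a time, choosing $u_{z,\sigma}$ in the cube $z+[0,1/(kK)]^k$. For each integer $L\ge K$, consider all nonempty sets of at most $k-1$ earlier points within distance $2L$ of $z$, and forbid the $L^{-d_0}$-neighborhoods of their affine spans.

There are at most $K(4L+3)^k\le L^{k+2}$ such points, hence at most $L^{k(k+2)}$ sets. Each span lies in a hyperplane, so its neighborhood covers at most a fraction $2k^{3/2}KL^{-d_0}\le L^{2-d_0}$ of the cube. The forbidden fraction is at most $\sum_{L\ge K}L^{-2}<1$, so a choice exists.

Now take $j\le k$ points of diameter at most $L$. The case $j=1$ is trivial. Otherwise each point is at distance at least $L^{-d_0}$ from the affine span of its predecessors. So $(j-1)!$ times the volume of their simplex is at least $L^{-d_0(j-1)}$, while $(j-2)!$ times the volume of any facet is at most $L^{j-2}$. Every height is therefore at least $L^{-d}$ with $d=k(d_0+1)$, which gives (2). □

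The next proposition turns each cluster into a group of collinear columns. It exploits the fact, familiar from Whitney's extension problem [4], that in high dimension smooth interpolation on every few points does not imply smooth interpolation on all of them.

**Proposition 2.2.** *Fix integers $k\ge2$ and $\nu\ge1$. There is a constant $C$ such that the following holds for all large $n$. Let $K=n^\nu$, $n/100\le n_0<n$ and $N<n$, and let $b_0,\dots,b_N\in[-1,1]^{n-n_0}$. Then there are an integer $m\le n^C$ and a smooth map $A:\mathbb R^k\to\mathbb R^{n_0}$ with*

$$|A_i|\le Cm^2,\qquad\|\nabla A_i\|_2\le Cm,\qquad\|\nabla^2A_i\|_{\rm op}\le C, \tag{2.4}$$

*such that the matrix with columns*

$$X_{z,\sigma}=\begin{pmatrix}A(u_{z,\sigma})\\ b_\sigma\end{pmatrix},\qquad z\in\{1,\dots,m\}^k,\quad0\le\sigma\le N, \tag{2.5}$$

*is $(k,C)$-flat.*

*Proof.* Put $L_0=K$, $L_j=(6kL_{j-1})^d$ and $m=L_k$. Fix a smooth function $\chi_0$ that equals 1 on $[-1,1]^k$ and vanishes outside $[-2,2]^k$. Let $\chi_l(u)=u_l\chi_0(u)$ for $1\le l\le k$. Define features

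$$V_{j,z,l}(u)=L_j^2\,\chi_l(u/L_j-z),\qquad1\le j\le k,\quad z\in\mathbb Z^k,\quad0\le l\le k.$$

Keep those for which $L_j(z+[-2,2]^k)$ meets $[0,m+1]^k$, and collect them in a vector $V(u)$. Its dimension is polynomial in $n$. Each feature satisfies bounds of the form (2.4), and each point lies in the support of at most $k(k+1)5^k$ features.

Let $v=\sum_i c_iV(u_i)$ be a combination over at most $k$ of the points in (2.5), with $|c_1|=\|c\|_\infty$. We claim that

$$\|c\|_\infty\le2k\|v\|_2. \tag{2.6}$$

One of the $k$ intervals $(3kL_{j-1},3kL_j]$ contains none of the distances $\|u_i-u_1\|_2$. Fix such a $j$, and call a point near if its distance from $u_1$ is at most $3kL_{j-1}$. Proposition 2.1 gives an affine function $\phi$ with $\|\nabla\phi\|_2\le L_j$ that equals 1 at $u_1$ and 0 at the other near points.

Choose $z$ with $\|u_1/L_j-z\|_\infty\le1/2$. Then $\chi_0(u/L_j-z)$ equals 1 at the near points and 0 at the rest. Moreover

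$$\phi(u)\chi_0(u/L_j-z)=\sum_{l=0}^kw_lV_{j,z,l}(u),$$

where $|w_0|\le k$ and $|w_l|\le1$ for $l\ge1$. Thus $c_1=\sum_lw_lv_{j,z,l}$, and (2.6) follows.

The vector $v$ has at most $J_0=k^2(k+1)5^k$ nonzero entries. By Hoeffding's inequality and a union bound, there is a $\pm1$ matrix $\Xi$, with $n_0$ rows and one column per feature, whose distinct columns have inner products at most $n_0/(2J_0)$ in absolute value. Put $A=\Xi V$. Then (2.4) holds, and

$$\|\Xi v\|_2^2\ge\frac{n_0}2\|v\|_2^2,\qquad\|\Xi v\|_\infty\le\sqrt{J_0}\,\|v\|_2.$$

By (2.6), the corresponding combination of the $b_\sigma$ has entries at most $2k^2\|v\|_2$. Flatness follows. □

Call the first $n_0$ rows the upper block and the remaining rows the lower block. The columns with a common $z$ form a group. By (2.6), the upper block distinguishes the members of a group. We now show that a convex program can hardly use this information when it fits the lower block. This is a grouping effect that no choice of penalty can switch off.

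For two lower-block responses $y^+$ and $y^-$, put

$$\omega(\beta)=\sum_{i\text{ in the lower block}}\big[\rho(y_i^+-x_i^T\beta)-\rho(y_i^--x_i^T\beta)\big].$$

**Theorem 2.3.** *Let $X$ be given by (2.5), let $\rho$ be convex and $\Lambda$-Lipschitz, and let $P$ be any convex penalty. Fix $a,\gamma>0$, $e\in\mathbb R^{n_0}$, vectors $y^\pm$ and indices $\sigma^\pm$. Call a group $z$ separated if (2.2) has minimizers $\widehat\beta^\pm$ for the two responses*

$$\big(aA(u_{z,\sigma^\pm})+e,\ y^\pm\big)$$

*with $\omega(\widehat\beta^+)-\omega(\widehat\beta^-)\ge\gamma$. Then the fraction of separated groups is at most*

$$\frac{C\Lambda\,(an+\|y^+-y^-\|_1)}{\gamma K},$$

*where $C$ depends only on $k$ and $\nu$.*

*Proof.* Let $\Phi(y)$ be the infimum of (2.2). We may assume that it is attained for some response. Then $\Phi$ is finite, convex and $\Lambda$-Lipschitz in the $l_1$-norm, so it is a supremum of affine functions with slopes in $[-\Lambda,\Lambda]^n$. By (2.4), with $H=C\Lambda an$, the functions

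$$h^\pm(u)=\Phi\big(aA(u)+e,y^\pm\big)+\tfrac H2\|u\|_2^2$$

are convex. On $[0,m+1]^k$ they are $3Hm$-Lipschitz in each coordinate. Their difference $\Psi=h^+-h^-$ satisfies $|\Psi|\le\Lambda\|y^+-y^-\|_1$.

Let $\mathbf e_1,\dots,\mathbf e_k$ be the coordinate vectors, and put

$$Q(z)=\sum_{\pm}\sum_{l=1}^k\big[h^\pm(z+\mathbf e_l)+h^\pm(z-\mathbf e_l)-2h^\pm(z)\big].$$

Each second difference is nonnegative, and its sum along a lattice line telescopes to at most $6Hm$. Hence the average of $Q(z)$ over the groups is at most $12kH$.

Choose $s^\pm\in\partial h^\pm(z)$. The remainder $h^\pm(z+v)-h^\pm(z)-\langle s^\pm,v\rangle$ is convex and nonnegative. It vanishes at $v=0$ and is at most $Q(z)$ at the vertices of the $l_1$ unit ball. Therefore

$$|\Psi(z+v)-\Psi(z)-\langle s^+-s^-,v\rangle|\le\|v\|_1Q(z)\quad\text{for }\|v\|_1\le1.$$

Taking $v=\mathbf e_l$ gives $\|s^+-s^-\|_\infty\le2\sup|\Psi|+Q(z)$. Since $\|u_{z,\sigma}-z\|_1\le1/K$, it follows that

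$$\Psi(u_{z,\sigma^+})-\Psi(u_{z,\sigma^-})\le\frac4K\big(\Lambda\|y^+-y^-\|_1+Q(z)\big). \tag{2.7}$$

Finally, evaluate each minimizer in the program with the same upper response and the other lower response. This gives

$$\Psi(u_{z,\sigma^+})\ge\omega(\widehat\beta^+),\qquad\Psi(u_{z,\sigma^-})\le\omega(\widehat\beta^-).$$

So the left side of (2.7) is at least $\gamma$ for a separated group. Markov's inequality completes the proof. □

## 3 Statistical Property

We first show that best subset quantile regression is unaffected by collinearity, and then that convex programs cannot match it. We use two conditions on the errors.

**Condition 3.1.** The errors are independent, with distribution functions $F_i$ satisfying $F_i(0)=\tau$. On $[-c_1,c_1]$ they have densities between $\underline f>0$ and $\overline f<\infty$.

**Condition 3.2.** The errors are independent and identically distributed, and for some $\alpha,c_0,C_0>0$,

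$$c_0t^{-\alpha}\le\Pr(\pm\varepsilon_i\ge t)\le C_0t^{-\alpha}\qquad(t\ge1).$$

Student errors with $\alpha$ degrees of freedom satisfy both conditions with $\tau=1/2$. The Cauchy law is the case $\alpha=1$. Constants below may depend on those in the conditions, and $\xi$ denotes a standard Gaussian vector in $\mathbb R^n$.

Let $\widehat\beta^0$ minimize $\sum_i\rho_\tau(y_i-x_i^T\beta,\delta)$ subject to $\|\beta\|_0\le s$. The following benchmark is obtained by standard methods.

**Theorem 3.1.** *Assume Condition 3.1. Let $X$ be $(2s,\kappa)$-spread, let $\|\beta^*\|_0\le s$, and put $D=s\log(ep/s)$. If $0\le\delta\le\sqrt{D/n}$ and $n\ge C\kappa^2D$, then with probability at least $1-e^{-D}$,*

$$\frac1n\|X(\widehat\beta^0-\beta^*)\|_2^2\le C\kappa^4\frac Dn.$$

The proof needs a lemma, which we use again in Section 4.

**Lemma 3.2.** *Assume Condition 3.1, $D\ge1$, $0\le\delta\le\sqrt{D/n}$ and $n\ge CD$. Let $\|\mu-X\beta^*\|_2\le1/n$, and put*

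$$\ell(\Delta)=\sum_i\ell_i(\Delta_i),\qquad\ell_i(t)=\rho_\tau(y_i-\mu_i-t,\delta)-\rho_\tau(y_i-\mu_i,\delta).$$

(1) *For every $\Delta\in\mathbb R^n$,*

$$\mathbb E\ell(\Delta)\ge\frac{\underline f}2\min\Big\{\frac{\|\Delta\|_1^2}n,\frac{nc_1^2}4\Big\}-2\overline f\sqrt D\,\|\Delta\|_2.$$

(2) *Let $G$ be continuous on a nonempty compact set $\mathcal D\subset\{\|\Delta\|_2\le r\}$. With probability at least $1-e^{-D}$,*

$$\sup_{\mathcal D}\{\mathbb E\ell-\ell-2G\}\le2\,\mathbb E\sup_{\Delta\in\mathcal D}\{\langle\xi,\Delta\rangle-G(\Delta)\}+2r\sqrt{2D}.$$

*Proof.* (1) Put $o=\mu-X\beta^*$. The derivative of $\mathbb E\ell_i$ is

$$\int_{\tau-1}^\tau F_i(t+o_i+v\delta)\,dv-\tau,$$

and $|o_i|+\delta\le c_1/2$. The derivatives at zero form a vector of length at most $2\overline f\sqrt D$. After its linear term is removed, $\mathbb E\ell_i(t)$ is at least $\underline f\int_0^{|t|}\min\{v,c_1/2\}\,dv$. Jensen's inequality, applied to the $|\Delta_i|$, gives (1).

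(2) Call the left side $Z$, and let $\theta>0$. Symmetrization gives

$$\mathbb Ee^{\theta Z}\le\mathbb E\exp\Big(\theta\sup_{\mathcal D}\Big\{\sum_i\zeta_i\phi_i(\Delta_i)-2G(\Delta)\Big\}\Big).$$

Here the $\zeta_i$ are independent signs, and $\phi_i$ is the difference of two independent copies of $\ell_i$. Each $\phi_i$ is 1-Lipschitz and vanishes at zero.

Apply the contraction argument of [15]. Fix everything except $\zeta_i$, and consider the two suprema for $\zeta_i=\pm1$. Replacing $\phi_i$ by the identity decreases neither their maximum nor their sum, so it does not decrease the sum of their exponentials. Do this for every $i$.

By Jensen's inequality, $\zeta$ may then be replaced by $2\xi$, because $2\mathbb E|\xi_i|\ge1$. The resulting supremum is $2r$-Lipschitz in $\xi$. Gaussian concentration and Chernoff's bound give (2). □

*Proof of Theorem 3.1.* Take $\mu=X\beta^*$, $G=0$ and $r=C_1\kappa^2\sqrt D$. Consider the $\binom ps$ subspaces spanned by the active columns together with any $s$ columns, and let $\mathcal D$ be the union of their spheres of radius $r$. Then

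$$\mathbb E\sup_{\mathcal D}\langle\xi,\Delta\rangle\le r(\sqrt{2s}+\sqrt{2D}).$$

On $\mathcal D$ we have $\|\Delta\|_1^2/n\ge r^2/\kappa^2$. So on the event of Lemma 3.2(2),

$$\ell(\Delta)\ge\underline f\,r^2/(2\kappa^2)-C_2r\sqrt D>0\quad\text{on }\mathcal D,$$

if $C_1$ is large. By convexity, $\ell$ stays positive farther out in each subspace. Since $\ell(X(\widehat\beta^0-\beta^*))\le0$, the error has length less than $r$. □

We now state the main result.

**Theorem 3.3.** *Assume Condition 3.2, and fix $k\ge2$ and $q\ge1$. There are constants $c,C>0$ such that, for all large $n$, there is a $(k,C)$-flat design with $p\le n^C$ columns of length $\sqrt n$ and the following property.*

*For every $\rho\in\mathcal L_q$ and every convex penalty $P$, there is a $\beta^*$ with $\|\beta^*\|_0=1$ and $\|X\beta^*\|_2\le n^C$ such that, with probability at least $c$, every minimizer of (2.2) satisfies*

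$$\|X(\widehat\beta-\beta^*)\|_\infty\ge cn^{1/\alpha},\qquad\text{and hence}\qquad\frac1n\|X(\widehat\beta-\beta^*)\|_2^2\ge c^2n^{2/\alpha-1}.$$

*Proof.* **Step 1: the design.** Put

$$N=\lfloor n/3\rfloor,\qquad n_0=n-2N,\qquad a=\tfrac12(c_0^2N)^{1/\alpha},\qquad\eta=\frac1{2a}.$$

Number the lower rows $1,\dots,2N$. Apply Proposition 2.2, with $\nu$ to be chosen below, to

$$b_0=0,\qquad b_j=\mathbf e_j+\eta\,\mathbf e_{N+j}\quad(1\le j\le N).$$

The lower block of every fitted vector then has the form $(t,\eta t)$ with $t\in\mathbb R^N$. The last $N$ rows serve to break ties at random, as in the isolation lemma of [16]. Rescaling columns changes neither flatness nor the class of programs (2.2), so we may normalize them at the end.

The signals are $X\beta^*=aX_{z,\sigma}$. Say that the program *succeeds* if some minimizer has $\|X(\widehat\beta-\beta^*)\|_\infty\le a/4$. Let $f$ be the largest failure probability among these signals. Write $\Pr_\sigma$ for probability when $\sigma$ is fixed and $z$ is uniform and independent of the errors.

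**Step 2: two situations that cannot both succeed.** For $1\le j\le N$, define events on the lower-block errors:

$$E_j^+=\{\varepsilon_j\ge a,\ \varepsilon_{N+j}\ge2\},\qquad E_j^-=\{\varepsilon_j\le0,\ \varepsilon_{N+j}\le-2\}.$$

Their probabilities $\pi_\pm$ satisfy $N\pi_+\ge1$ and $\pi_-\ge c_0^22^{-\alpha}$. We claim that, uniformly in $j$, $\rho$ and $P$,

$$\Pr\nolimits_0(\text{failure}\mid E_j^+)+\Pr\nolimits_j(\text{failure}\mid E_j^-)\ge1-O(1/n). \tag{3.1}$$

Draw $\varepsilon^\pm$ from the two conditional laws so that they agree outside the lower rows $j$ and $N+j$. With probability $1-O(1/n)$, all their entries are at most $T=n^{2/\alpha}$ in absolute value. Fix such a pair.

Replace $\rho$ outside $[-2T,2T]$ by its tangent extension, which is Lipschitz with $\Lambda=n^q(1+2T)^q$. A successful minimizer has all residuals in $(-2T,2T)$. It is therefore a local, hence global, minimizer of the modified program.

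Take $\sigma^+=0$ and $\sigma^-=j$. The lower responses $y^+=\varepsilon^+$ and $y^-=ab_j+\varepsilon^-$ differ in only two rows, where

$$y_j^+\ge y_j^-,\qquad y_{N+j}^+\ge2,\qquad y_{N+j}^-\le-3/2.$$

Thus $\omega$ depends only on $t_j$. For almost every $t\in[-a/4,5a/4]$, monotonicity of $\rho'$ and (2.3) give

$$\omega'(t)=-\big[\rho'(y_j^+-t)-\rho'(y_j^--t)\big]-\eta\big[\rho'(y_{N+j}^+-\eta t)-\rho'(y_{N+j}^--\eta t)\big]\le-\eta.$$

If both programs succeed, then $|\widehat t_j^{\,+}|\le a/4$ and $|\widehat t_j^{\,-}-a|\le a/4$. Hence

$$\omega(\widehat\beta^+)-\omega(\widehat\beta^-)\ge\eta a/2=1/4.$$

By Theorem 2.3, this happens for at most a fraction $C\Lambda(an+T)/n^\nu$ of the groups. For $\nu$ large in terms of $q$ and $\alpha$, this fraction is $O(1/n)$. This proves (3.1).

**Step 3: removing the conditioning.** Let $S$ be the number of events $E_j^+$ that occur. It is binomial with mean $N\pi_+\ge1$, so $\mathbb ES^2\le2(N\pi_+)^2$. By the Cauchy–Schwarz inequality,

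$$\frac1N\sum_{j=1}^N\Pr\nolimits_0(\text{failure}\mid E_j^+)=\frac{\mathbb E_0[S\,\mathbf 1_{\rm failure}]}{N\pi_+}\le\sqrt{2f}.$$

Also $\Pr_j(\text{failure}\mid E_j^-)\le f/\pi_-$. Averaging (3.1) over $j$ yields

$$\sqrt{2f}+f/\pi_-\ge1-O(1/n).$$

Hence $f\ge\pi_-/10$ for large $n$. The bounds on $p$ and $\|X\beta^*\|_2$ follow from Proposition 2.2. □

On this design, Theorem 3.1 gives the rate $\log n/n$ for Student errors, even if the subset size is overspecified up to $k/2$. In contrast, with three degrees of freedom no program (2.2) with $\rho\in\mathcal L_q$ beats $n^{-1/3}$. With Cauchy errors the mean squared error is of order at least $n$, and even the mean absolute error does not tend to zero. For $\alpha<2$ we have $\|\varepsilon\|_2^2=O_P(n^{2/\alpha})$, so the fitted values achieve no better order of squared error than the raw responses.

The error exhibited in Theorem 3.3 may be confined to a few observations. Condition 3.1 alone allows a failure that reaches almost all of them.

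**Theorem 3.4.** *Fix $k\ge2$ and $q\ge1$. For all large $n$ there are a $(k,C)$-flat design with $p\le n^C$ and independent errors with the following properties. The errors satisfy Condition 3.1 with $\tau=1/2$ and absolute constants, and all but one are standard normal.*

*For every $n^q$-Lipschitz $\rho\in\mathcal L_q$ and every convex penalty $P$, there is a $\beta^*$ with $\|\beta^*\|_0=1$ such that, with probability at least $1/7$, every minimizer of (2.2) has $|x_i^T(\widehat\beta-\beta^*)|>n$ for at least 98% of the observations.*

*Proof.* Put $\eta=1/(4n^{q+1})$ and $a=4n/\eta$. Apply Proposition 2.2 with

$$n_0=\lceil n/100\rceil,\qquad\nu=q+2,\qquad b_0=0,\qquad b_1=(1,\eta,\dots,\eta)^T.$$

Let the error in the first lower row be an equal mixture of $N(0,1)$ and the point masses at $3a$ and $-3a$. The signals are again $aX_{z,\sigma}$.

Every fitted lower block equals $tb_1$ for some scalar $t$. Say that the program succeeds if some minimizer has more than $n/50$ fitted values within $n$ of the truth. One of these values lies in a row where $b_1$ equals $\eta$, so success implies $|t-a\sigma|\le a/4$.

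Compare $\sigma^+=0$ and outlier $3a$ with $\sigma^-=1$ and outlier $-3a$, keeping all other errors equal. For almost every $t\in[-a/4,5a/4]$,

$$\omega'(t)\le-[\rho'(3a-t)-\rho'(-2a-t)]+2n^{q+1}\eta\le-1/2.$$

Two successes therefore separate the group with $\gamma=a/4$. Since $\|y^+-y^-\|_1\le6a$, Theorem 2.3 bounds the fraction of such groups by $O(1/n)$. Each outlier has probability $1/3$, so some signal has failure probability at least $1/6-O(1/n)$. □

## 4 Optimal Convex Programs

This section shows that the exponent in Theorem 3.3 is exact, and that the fixed size $k$ there cannot be replaced by a large multiple of $\log n$. One penalty serves both purposes.

For $R\ge1$, put

$$\mathcal M=\{X\beta:\|\beta\|_0\le s,\ \|X\beta\|_2\le R\},\qquad D=s\log(3npR).$$

Choose a $1/n$-net of distinct points $\mu_1,\dots,\mu_M\in\mathcal M$ with $\log M\le D$. Given weights $w\in\mathbb R^M$, define

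$$g(\mu)=\min\Big\{\sum_l\theta_lw_l:\ \theta\ge0,\ \sum_l\theta_l=1,\ \sum_l\theta_l\mu_l=\mu\Big\},$$

with $g=\infty$ outside the convex hull of the net. Define also the convex cells

$$\mathcal K_j=\{v:\langle v,\mu_l-\mu_j\rangle\le w_l-w_j\text{ for all }l\}.$$

We choose $w$ so that $\Pr(\xi\in\mathcal K_j)=1/M$ for every $j$. Such weights exist by the classical argument of [1]. Indeed, the convex function

$$w\mapsto\mathbb E\max_l\{\langle\xi,\mu_l\rangle-w_l\}+\frac1M\sum_lw_l$$

is invariant under adding a constant to all weights and is coercive modulo constants. At a minimizer, its partial derivatives $1/M-\Pr(\xi\in\mathcal K_j)$ vanish. With this choice, $g(\mu_j)=w_j$ and $\mathcal K_j\subset\partial g(\mu_j)$.

The second part of the next proposition says that directions in which $g$ grows slowly are close to sparse fitted vectors.

**Proposition 4.1.** *For every $j$ the following hold.*

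(1) *$\mathbb E\operatorname{dist}(\xi,\mathcal K_j)\le\sqrt{2D}$.*

(2) *There is a $\bar v\in\mathcal K_j$ with $\|\bar v\|_2\le\sqrt{2D}$ and the following property. If*

$$B=g(\mu_j+\Delta)-g(\mu_j)-\langle\bar v,\Delta\rangle$$

*is finite, then for every integer $J\ge1$ there is a $\beta$ with*

$$\|\beta\|_0\le s(8D+J+1),\qquad\|\Delta-X\beta\|_2\le CB/\sqrt J.$$

*Proof.* The distance to $\mathcal K_j$ is 1-Lipschitz and vanishes with probability $1/M\ge e^{-D}$. Gaussian concentration gives (1).

For (2), let $U$ have the law of $\xi$ conditioned on $\mathcal K_j$. Let $\bar v$ be its mean and $\gamma_1,\dots,\gamma_n$ the eigenvalues of its covariance. Its relative entropy with respect to $\xi$ is $\log M$. Since Gaussian laws maximize entropy for a given covariance,

$$\|\bar v\|_2^2+\sum_i(\gamma_i-1-\log\gamma_i)\le2D.$$

This bounds $\bar v$. It also shows that the span $W$ of the eigenvectors with $\gamma_i\le1/4$ has dimension at most $4D$.

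For $l\ne j$, put $d_l=\mu_l-\mu_j$ and $B_l=w_l-w_j-\langle\bar v,d_l\rangle$. The variable $Y=\langle U-\bar v,d_l\rangle$ is centered, nondegenerate, log-concave and at most $B_l$. Thus $B_l>0$. Borell's moment comparison for log-concave laws [3] states that $(\mathbb EY^2)^{1/2}\le C\,\mathbb E|Y|$. Therefore

$$\tfrac12\operatorname{dist}(d_l,W)\le(\mathbb EY^2)^{1/2}\le2C\,\mathbb EY_+\le2CB_l.$$

Let $\theta$ attain $g(\mu_j+\Delta)$. Then $\Delta=\sum_{l\ne j}\theta_ld_l$ and $B=\sum_{l\ne j}\theta_lB_l$. If $B=0$, then $\Delta=0$. Otherwise let $Z=(B/B_l)d_l$ with probability $\theta_lB_l/B$. This random vector has mean $\Delta$ and satisfies $\operatorname{dist}(Z,W)\le CB$.

Guruswami and Sinop [10] proved the following for integers $r'\ge r$. Every matrix has at most $r'$ columns whose span approximates it, in squared Frobenius norm, within a factor $(r'+1)/(r'+1-r)$ of the best rank-$r$ approximation. Apply this with $r=\dim W$ and $r'=2r$ to the values of $Z$, weighted by the square roots of their probabilities. We obtain a span $E$ of at most $8D$ of the $d_l$ with

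$$\mathbb E\operatorname{dist}^2(Z,E)\le CB^2.$$

Now use Maurey's averaging argument. The mean $\bar Z$ of $J$ independent copies of $Z$ satisfies $\mathbb E\operatorname{dist}^2(\Delta-\bar Z,E)\le CB^2/J$. For some realization, $\Delta$ is therefore within $CB/\sqrt J$ of a linear combination of at most $8D+J+1$ net points. □

**Theorem 4.2.** *Let $\rho(t)=t^2/2$ and $P(\beta)=\lambda g(X\beta)$. If the errors are symmetric and satisfy Condition 3.2, and $\lambda=2n^{1/\alpha}$, then*

$$\frac1n\|X(\widehat\beta-\beta^*)\|_2^2=O_P(n^{2/\alpha-1}D),$$

*uniformly over all designs and all $X\beta^*\in\mathcal M$.*

*Proof.* Choose $j$ with $\|\mu_j-X\beta^*\|_2\le1/n$. The fitted vector is the proximal point of $\lambda g$ at $y$. The proximal map is nonexpansive and sends $\mu_j+\lambda\mathcal K_j$ to $\mu_j$. Hence

$$\|X(\widehat\beta-\beta^*)\|_2\le\operatorname{dist}(\varepsilon,\lambda\mathcal K_j)+2/n. \tag{4.1}$$

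Put $\varepsilon_i'=\varepsilon_i\mathbf 1\{|\varepsilon_i|\le n^{1/\alpha}\}$. The number of truncated entries has bounded mean, and $\|\varepsilon\|_\infty=O_P(n^{1/\alpha})$. So $\|\varepsilon-\varepsilon'\|_2=O_P(n^{1/\alpha})$.

The entries of $\varepsilon'$ are independent, centered and bounded by $\lambda/2$. Since the distance to a convex set is convex, Jensen's inequality lets us replace them first by $\pm\lambda/2$ and then by $\lambda\xi_i$. Thus

$$\mathbb E\operatorname{dist}(\varepsilon',\lambda\mathcal K_j)\le\lambda\,\mathbb E\operatorname{dist}(\xi,\mathcal K_j)\le\lambda\sqrt{2D}.\qquad\square$$

For $s=1$ and polynomial $p$ and $R$, this matches Theorem 3.3 up to a factor $\log n$. For standard normal errors and $\lambda=1$, (4.1) gives the rate $D/n$. So the failure in Theorem 3.3 is not caused by the design alone.

**Theorem 4.3.** *Assume Condition 3.1 and $X\beta^*\in\mathcal M$. Suppose that $X$ is $(C\kappa^2sD,\kappa)$-spread, $n\ge C\kappa^2D$ and $0\le\delta\le\sqrt{D/n}$. Then with probability at least $1-e^{-D}$, every minimizer of*

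$$\sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta,\delta)+3g(X\beta) \tag{4.2}$$

*satisfies $\frac1n\|X(\widehat\beta-\beta^*)\|_2^2\le C\kappa^4D/n$.*

*Proof.* Choose $j$ as before. Put $r=C_1\kappa^2\sqrt D$ and

$$G(\Delta)=g(\mu_j+\Delta)-g(\mu_j),\qquad\mathcal D=\{\Delta:\|\Delta\|_2=r,\ G(\Delta)<\infty\}.$$

If $\mathcal D$ is empty, the conclusion is immediate. Otherwise $G$ is continuous on $\mathcal D$, being polyhedral, and $\langle\xi,\Delta\rangle-G(\Delta)\le r\operatorname{dist}(\xi,\mathcal K_j)$ there. Lemma 3.2(2) with $\mu=\mu_j$ shows that, with probability at least $1-e^{-D}$,

$$\ell+2G\ge\mathbb E\ell-4r\sqrt{2D}\quad\text{on }\mathcal D.$$

Suppose that on this event some minimizer has $\|X\widehat\beta-\mu_j\|_2\ge r$. By convexity, some $\Delta\in\mathcal D$ has $\ell(\Delta)+3G(\Delta)\le0$. Hence $\mathbb E\ell(\Delta)+G(\Delta)\le4r\sqrt{2D}$.

Let $B\ge0$ be as in Proposition 4.1, so that $G(\Delta)\ge B-r\sqrt{2D}$. Lemma 3.2(1) gives

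$$\frac{\underline f}2\min\Big\{\frac{\|\Delta\|_1^2}n,\frac{nc_1^2}4\Big\}+B\le C_2r\sqrt D. \tag{4.3}$$

Apply Proposition 4.1(2) with $J=\lceil C_3\kappa^2D\rceil$ and $C_3$ large. It gives a $\beta$ with $\|\beta\|_0\le C\kappa^2sD$ and $\|\Delta-X\beta\|_2\le r/(4\kappa)$. Since $X$ is spread,

$$\frac{\|\Delta\|_1}{\sqrt n}\ge\frac{\|X\beta\|_2}\kappa-\frac r{4\kappa}\ge\frac r{2\kappa}.$$

The sample size condition ensures $r^2/\kappa^2\le nc_1^2$. Then (4.3) implies $\underline f\,r^2/(8\kappa^2)\le C_2r\sqrt D$, which is false for large $C_1$. □

For fixed $s$ and $\kappa$ and polynomial $p$ and $R$, Theorem 4.3 asks only that submodels of size $C\log n$ be spread. In the variables $\theta$, problem (4.2) is a convex quadratic program, and it is a linear program when $\delta=0$. Its size is polynomial for fixed $s$, but it offers no computational gain over subset search.

## 5 Concluding Remarks

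A robust loss and a penalty for correlated predictors do not automatically combine into a method that handles both heavy tails and collinearity. On suitable flat designs, convexity prevents the fit from using the information that separates nearly collinear columns. The best worst-case rate of a convex program is then $n^{2/\alpha-1}$ up to a logarithm, while best subset quantile regression attains $\log n/n$. The obstruction disappears when larger submodels are well spread.

The lower bounds concern constructed designs and polynomially large signals. They do not cover losses outside (2.3), procedures that discard observations, or multistage procedures whose loss or penalty depends on the responses. The submodel size at which convex programs begin to succeed is shown to be unbounded and at most logarithmic, and its exact order remains open.
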